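# A Short Correctness Proof for Constraint Acquisition with Omissions on Normalized Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** MQuAcq-2-OM2, due to Tsouros, Stergiou and Bessiere, learns a constraint network from a user who may answer "I don't know". Its published correctness proof rests on three lemmas, a proposition about two scope-finding functions, and an external theorem about the function *FindC*. We give a self-contained proof with one invariant and one lemma. We assume that the target and omission networks lie in the bias and together have at most one constraint per scope. We also spell out how *FindC* treats three answers, which the original leaves implicit. The algorithm then terminates, learns only the user's constraints (up to replacements that no query can detect), and misses only constraints that are redundant given the two learned networks. If no scope contains another and no constraint is vacuous, it recovers the certain and the uncertain constraints exactly.

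## 1 Introduction

Modeling a problem as a constraint network takes skill, and interactive constraint acquisition offers to do it by asking the user to classify examples. Users are not always sure of the answer. Tsouros, Stergiou and Bessiere [11] therefore allow the reply "I don't know", called an omission. Their algorithm MQuAcq-2-OM2 learns both the constraints the user is sure of and those that cause omissions. Their main theorem [11, Theorem 1] states that it is correct.

The only proof of this theorem that we know is theirs. It has two ingredients, each with a history in the setting without omissions:

1. *Finding a scope.* The search derives from Junker's QuickXplain [7]. Searches of this kind were proved correct by Bradley and Manna [5] and by Rodler [9], and a version that skips redundant queries is analyzed in [10]. In [11] there are two such functions, supported by three lemmas stated without proof and a proposition argued for one of the two.
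2. *Finding the relation on that scope.* This is the task of *FindC* [3], whose correctness [11] imports from [4].

The closest proof that includes *FindC* is that of Bessiere et al. [2] for QuAcq2, which has no omissions but, unlike our setting, allows several constraints per scope. There, soundness is proved by considering the first wrong constraint, completeness by inspecting every deletion from the bias, and termination separately. A recent short proof for another learner [1] takes the correctness of *FindC* from [2].

Our proof uses none of these results. Three observations make it short.

- If the answers are coded as 0, 1, 2, the user reports the largest weight of a violated constraint. Omissions and negative answers then need only one argument.
- The outcome of a scope search can be named in advance. We follow this single constraint through the search, with no need to establish minimality afterwards.
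- When a constraint is learned, we exchange it for the user's constraint on the same scope. No answer changes, so soundness and completeness reduce to the two halves of one invariant, $L\subseteq H\subseteq L\cup B$.

The second observation is Junker's description of the output of QuickXplain as a lexicographically preferred conflict [7]. The third combines the textbook exchange argument for minimum spanning trees [6] with the version space principle of never discarding the target [8]. Our contribution is their use for this theorem.

Section 2 fixes the model. Section 3 presents the algorithm and the proof. Section 4 concludes.

## 2 Background

Let $X$ be a finite set of variables with finite domains, and let $D^S$ be the set of assignments to $S\subseteq X$. A *constraint* $c$ consists of a nonempty *scope* $var(c)\subseteq X$ and a set of allowed tuples in $D^{var(c)}$. A *network* is a set of constraints. It is *normalized* if no two of its constraints have the same scope. One scope may contain another.

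An *example* $e$ assigns a set $var(e)\subseteq X$, and $e_R$ is its restriction to $R$. A constraint $c$ *rejects* $e$ if $var(c)\subseteq var(e)$ and $e_{var(c)}$ is not allowed. We write $\kappa_N(e)$ for the set of constraints of a network $N$ that reject $e$. The network *accepts* $e$ if this set is empty and rejects it otherwise. The complete examples it accepts form $sol(N)$.

In a *weighted network* $N$, each constraint has weight 1 or 2, and
$$N(e)=\text{the largest weight in }\kappa_N(e),\quad\text{or }0\text{ if }\kappa_N(e)=\emptyset .$$
Inclusions between weighted networks are understood to respect weights.

The user has a *target network* $C_T$ and an *omission network* $C_{OM}$, which may overlap. Let $U=C_T\cup C_{OM}$, with weight 1 on $C_{OM}$ and weight 2 on $C_T\setminus C_{OM}$. In the model of [11], the user says "no" if a constraint of weight 2 rejects the example, "I don't know" if only constraints of weight 1 do, and "yes" if none does. Coding these answers as 2, 1, 0 gives
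$$\mathrm{ASK}(e)=U(e).$$

The learner starts with a finite set $B$ of candidate constraints, the *bias*. As in [11], both networks are drawn from the bias, so initially $U\subseteq B$. We apply the standing normalization assumption of [11] to $U$. Example 1(a) shows why this is necessary. No bound on arities is needed.

The learner builds a network $C_L$ of certain constraints and a network $C_{L_{OM}}$ of uncertain ones. We write $L$ for their union, with weights 2 and 1 respectively.

A *copy* of $U$ is a normalized weighted network $H$ that has the same scopes as $U$, has the same weight on each scope, and satisfies $H(e)=\mathrm{ASK}(e)$ for every example $e$. No query can tell $U$ from a copy.

## 3 Correctness in the Presence of Omissions

### 3.1 Describing the Algorithm

We restate MQuAcq-2-OM2 in this notation. One step is left implicit throughout: **whenever a posted example $a$ is answered 0, the set $\kappa_B(a)$ is deleted from $B$.** All choices left open by the code are arbitrary.

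**Algorithm 1** MQuAcq-2-OM2
```
 1: L ← ∅
 2: while some example e is accepted by L and rejected by B do
 3:    repeat
 4:       t ← ASK(e)
 5:       if t > 0 then
 6:          S ← FindScope(e, t);  Learn(e, S, t)
 7:          unassign in e the variables of S
 8:          if t = 2 then unassign in e the variables of all
                constraints of C_LOM that reject e
 9:    until κ_B(e) = ∅
10: return L
```

Algorithm 2 is *FindScope-OM* of [11] when $t=1$, in which case line 18 does nothing, and *FindScope-NO* when $t=2$. The initialization of the counter $rej$ is not shown in [11]. We give each call of *FindScope* its own counter, which its calls of *Search* share along with $e$ and $t$.

**Algorithm 2** FindScope
```
11: function FindScope(e, t)
12:    rej ← |κ_B(e)|;  return Search(∅, var(e), false)

13: function Search(R, Y, ask)
14:    if ask and κ_B(e_R) ≠ ∅ then
15:       if |κ_B(e_R)| = rej then return ∅
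16:       u ← ASK(e_R)
17:       if u = t then { rej ← |κ_B(e_R)|;  return ∅ }
18:       if u = 1 and C_LOM accepts e_R then Learn(e_R, FindScope(e_R, 1), 1)
19:    if |Y| = 1 then return Y
20:    split Y into Y1, Y2 with |Y1| = ⌈|Y|/2⌉
21:    S1 ← Search(R ∪ Y1, Y2, true)
22:    S2 ← Search(R ∪ S1, Y1, S1 ≠ ∅)
23:    return S1 ∪ S2
```

Algorithm 3 is *FindC* (lines 25–32) followed by the update that comes after each of its calls in [11] (line 33). That paper gives no code for *FindC*, and the versions it cites expect two answers. We use the version in the preprint of [2], which handles nested scopes, without the conjunctions that serve non-normalized targets. An answer counts as negative when it is at least $t$.

**Algorithm 3** Learn
```
24: procedure Learn(e, S, t)
25:    Δ ← {c ∈ κ_B(e) : var(c) = S}
26:    while some a ∈ D^S has L(a) < t and ∅ ≠ κ_Δ(a) ≠ Δ do
27:       u ← ASK(a)
28:       if u < t then Δ ← Δ \ κ_Δ(a)
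29:       else
30:          S' ← FindScope(a, u)
31:          if S' = S then Δ ← κ_Δ(a) else Learn(a, S', u)
32:    pick c ∈ Δ
33:    add c to L with weight t;  delete from B all constraints with scope S
```

If no scope of $U$ contains another, line 30 always returns $S$ and can be skipped. What remains is the elimination loop of the original *FindC* [3].

### 3.2 Stating Correctness

In [11], correctness means that each learned constraint belongs to the corresponding network of the user, and that the algorithm converges having learned all it can. Read literally, these claims fail in three situations, so the statement needs some care.

*Example 1.* Let $X=\{x,y\}$, with domains $\{0,1\}$.

**(a) It is not enough to normalize the two networks separately.** Take $C_T=\{x\ne y\}$, $C_{OM}=\{x\le y\}$ and $B=U$. If the first example is $(1,0)$, then $x\le y$ is the only candidate. It is learned, and $B$ is emptied. The output accepts $(0,0)$, to which the user says "no".

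**(b) With nested scopes, soundness may hold only up to a copy.** Take $C_{OM}=\emptyset$ and $B=\{x=1,\ x=y,\ x\le y\}$. The targets $\{x=1,\ x=y\}$ and $\{x=1,\ x\le y\}$ answer all queries alike. To reject $(1,0)$, any learner must output a binary constraint, and that constraint is absent from one of the two targets.

**(c) With nested scopes, convergence may hold only for the two learned networks together.** Take $C_T=\{x\ge y\}$, $C_{OM}=\{x=1\}$ and $B=U$. If the first example assigns only $x=0$, then $x=1$ is learned. This constraint rejects $(0,1)$, the only violation of $x\ge y$, so the algorithm stops with $C_L=\emptyset$.

None of these examples depends on our treatment of *FindC*. Theorem 1 makes the allowances they require, and Corollary 1 recovers the literal claims when scopes are not nested.

### 3.3 Analysis of MQuAcq-2-OM2

Alongside an execution we maintain a copy $H$ of $U$ such that
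$$L\subseteq H\subseteq L\cup B. \tag{I}$$
Initially $H=U$. At line 33 we replace the constraint of $H$ with scope $S$ by $c$, and we change $H$ nowhere else. Saying that (I) holds includes saying that $H$ is a copy. In particular, (I) gives $L(e)\le \mathrm{ASK}(e)$ for every $e$.

An answer 0 deletes no constraint of $H$ from $B$, so only line 33 can endanger (I). Also, a constraint of $H\setminus L$ stays in $H\setminus L$, and hence in $B$, until line 33 is executed on its own scope. Finally, the code only ever passes to subsets of variables. Thus whatever is learned during line 18 has its scope inside $R$, and whatever is learned during lines 26–31 has its scope strictly inside $S$.

**Lemma 1.** *Suppose that (I) holds.*

*(a) If $L(e)<\mathrm{ASK}(e)=t$, then FindScope$(e,t)$ terminates and preserves (I). It returns the scope of a constraint of weight $t$ that rejects $e$ and is still in $H\setminus L$.*

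*(b) If $h\in H\setminus L$ has weight $t$ and rejects $e$, then Learn$(e,var(h),t)$ terminates, preserves (I), and strictly shrinks $B$.*

*Proof.* We use induction on the size of the call, which is $|var(e)|$ in (a) and $|var(h)|$ in (b). For each size we prove (a) first.

**(a)** Fix an execution. The splits made by this search form a binary tree, so we can number the variables of $e$ as $x_1,x_2,\dots$ with $Y_1$ before $Y_2$ in every split. Give a set $Z$ of variables the value $\sum_{x_i\in Z}2^i$. Among the constraints of weight $t$ in $\kappa_H(e)$, let $h$ be the one whose scope $S$ has least value. Since $L(e)<t$, we have $h\in H\setminus L$. By the choice of $h$,
$$\mathrm{ASK}(e_Z)<t\quad\text{whenever } Z \text{ has smaller value than } S. \tag{1}$$

We check, in order of execution, that each call *Search*$(R,Y,ask)$ starts with
$$R=\{\text{variables before }Y\}\cup(S\setminus Y),\qquad ask=\text{true if } S\cap Y=\emptyset, \tag{2}$$
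keeps $h$ in $H\setminus L$, and returns $S\cap Y$. The first call satisfies (2), so this proves (a).

*Case 1: $S\cap Y=\emptyset$.* Then $ask$ is true and $S\subseteq R$, so $h\in\kappa_B(e_R)$ and $\mathrm{ASK}(e_R)=t$. The call returns $\emptyset$ at line 15 or 17.

*Case 2: $S\cap Y\ne\emptyset$.* The sets $R$ and $S$ coincide after $Y$, and only $S$ meets $Y$. So $R$ has the smaller value, and by (1) the test at line 17 cannot succeed.

Neither can the test at line 15. The counter was last set at line 12, or by an earlier call in Case 1, whose block lies after $Y$. Either way, it counted the constraints of $B$ that rejected $e$ on a superset of $R\cup S$. Since $B$ only shrinks, these include the present $\kappa_B(e_R)$. They also include $h$, which does not reject $e_R$. Hence $rej>|\kappa_B(e_R)|$.

If the test at line 18 succeeds, then $L(e_R)=0<\mathrm{ASK}(e_R)=1$. As $R\subsetneq var(e)$, both calls on that line terminate and preserve (I) by induction. They keep $h$ in $H\setminus L$, because $S\not\subseteq R$.

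So line 19 is reached. If $|Y|=1$, the call returns $Y=S\cap Y$. Otherwise the call at line 21 satisfies (2) and returns $S\cap Y_2$. The call at line 22 then satisfies (2) and returns $S\cap Y_1$. Their union is $S\cap Y$.

**(b)** Let $S=var(h)$. By (I), line 25 puts $h$ in $\Delta$. The loop learns nothing with scope $S$, so $h$ stays in $H\setminus L$. Each iteration keeps $h$ in $\Delta$ and decreases $|\Delta|+|B|$:

- If $u<t$, then $h$ does not reject $a$. Line 28 shrinks $\Delta$ and keeps $h$.
- If $u\ge t$, then $L(a)<u$. By (a), $S'$ is the scope of some $h'\in H\setminus L$ of weight $u$ that rejects $a$. If $S'=S$, then $h'=h$ by normalization, so line 31 shrinks $\Delta$ and keeps $h$. Otherwise, by induction, line 31 terminates, preserves (I) and shrinks $B$.

The loop therefore ends, and the chosen $c$ agrees with $h$ on every $a\in D^S$ with $L(a)<t$.

Now exchange $h$ for $c$ in $H$. Any example on which they disagree is rejected by a constraint of $L\subseteq H\setminus\{h\}$ of weight at least $t$, so its answer does not change. Thus $H$ is still a copy. Line 33 adds $c$ to $L$ and, by normalization, deletes no other constraint of the new $H$ from $B$. So (I) holds, and $B$ has lost $h$. □

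**Theorem 1.** *Let $C_T,C_{OM}\subseteq B$, with $U=C_T\cup C_{OM}$ normalized. Every execution of MQuAcq-2-OM2 (Algorithms 1–3) terminates, and there is a copy $H$ of $U$ for which the output $L$ satisfies:*

- *Soundness: $L\subseteq H$. In particular, $C_L$ rejects only examples answered "no".*
- *Completeness: every example rejected by a constraint of $H\setminus L$ is already rejected by $L$.*

*Consequently, $L$ accepts exactly the partial and complete examples answered "yes".*

*Proof.* We show that (I) holds and $L$ accepts $e$ each time line 4 is reached. This is true the first time, and line 2 always supplies an example accepted by $L$. Consider one pass through lines 4–8. By line 2 or 9, it starts with $\kappa_B(e)\neq\emptyset$.

If $t=0$, then $B$ shrinks and nothing else changes. If $t>0$, then by Lemma 1 line 6 terminates, preserves (I) and shrinks $B$. The constraints added during *Learn*$(e,S,t)$ have their scopes inside $S$, so they do not reject $e$ after line 7. Any other new constraint comes from line 18, with $t=2$, and has its scope in a set $R$ with $\mathrm{ASK}(e_R)=1$. If it rejects $e$, it therefore has weight 1, and line 8 unassigns its variables. So $L$ again accepts $e$.

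*Termination.* Every pass shrinks the finite set $B$.

*Soundness.* This is the first inclusion of (I).

*Completeness.* By the second inclusion, an example rejected by $H\setminus L$ is rejected by $B$. Since line 2 finds no example, it is also rejected by $L$. □

**Corollary 1.** *Under the hypotheses of Theorem 1:*

1. *The process has converged: $sol(C_L\cup C_{L_{OM}})=sol(C'_T\cup C'_{OM})$ for every pair $C'_T,C'_{OM}$ that satisfies these hypotheses and gives the answers received, including the user's own pair.*
2. *If no scope of $C_{OM}$ is strictly inside a scope of $C_T\setminus C_{OM}$, then $L(e)=\mathrm{ASK}(e)$ for all $e$. Hence $sol(C_L)=sol(C_T\setminus C_{OM})$.*
3. *If no scope of $U$ is strictly inside another (for instance, if $U$ is binary), and each constraint of $U$ forbids some tuple, then $C_L=C_T\setminus C_{OM}$ and $C_{L_{OM}}=C_{OM}$.*

*Proof.* (1) The execution is also an execution for the other pair, so Theorem 1 applies to that pair.

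(2) By Theorem 1, only the case $\mathrm{ASK}(e)=2$ needs checking. Let $h\in\kappa_H(e)$ have weight 2. Some constraint of $L\subseteq H$ rejects $e_{var(h)}$. It is $h$ or has a scope strictly inside $var(h)$, so its weight is 2.

(3) The answer to a query on a scope of $U$ depends only on the constraint with that scope, so $H=U$. A tuple forbidden by $h\in U$ is rejected by $L\subseteq U$, and only $h$ can reject it. Hence $h\in L$. □

## 4 Conclusions

When the target and omission networks lie in the bias and their union is normalized, MQuAcq-2-OM2 is correct because a copy of the user's network always lies between $L$ and $L\cup B$. One induction maintains this invariant through both scope searches, their query-saving counter, and *FindC*. The argument covers all arities, nested scopes and any rule for generating examples, and it relies on no earlier correctness result.
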